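# DNF Separates the PAC and PAExact Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a conditional negative answer to Bshouty's question of whether DNF is PAExact-learnable with membership queries under the uniform distribution. If it is hard to predict a junta at a point far from all of its random examples, then every learner that runs in time $t\ge n$ and reaches error $t^{-300}$ has

$$t=n^{\Omega(\log\log n)}.$$

This assumption is new, and it strengthens the usual assumption about juntas.

For product distributions we separate the two models under a standard assumption. We prove unconditionally that DNF is PAC-learnable with membership queries in polynomial time under *every* product distribution. Jackson's theorem requires the biases to be bounded by constants. We then prove that if there is a pseudorandom generator of polynomial stretch in $\mathrm{NC}^0$, then DNF is not PAExact-learnable with membership queries under the product distribution of bias $n^{-1/3}$. The same separation holds under the uniform distribution over an alphabet of size $n^{1/3}$.

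## 1 Introduction

In the Probably Almost Exact (PAExact) model of Bshouty, Jackson and Tamon [BJT02], a learner proposes a hypothesis and receives a random point on which that hypothesis errs. After polynomial time its error must be negligible. Bshouty and Gavinsky [BG02] proved that every PAC-learnable class is PAExact-learnable. Bshouty [B] then gave a simple booster that reaches exponentially small error with deterministic hypotheses.

These boosters need a PAC learner that works under all distributions. So they do not apply to Jackson's Harmonic Sieve [J97], which learns DNF with membership queries under the uniform distribution. The last open problem of [B] asks for a proof that DNF is PAExact-learnable in that setting too. In other words, it asks whether PAC = PAExact survives for DNF when the distribution is fixed and membership queries are allowed.

We show, under hardness assumptions, that it does not. There are three main results.

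1. **PAC learning (Theorem 1).** DNF with $s$ terms over $\Sigma^n$ is PAC-learnable with membership queries under every product distribution, in time $\mathrm{poly}(n,s,|\Sigma|,1/\varepsilon)$. The polynomial does not depend on the distribution. This result is unconditional.

2. **Product distributions (Theorem 2).** If local pseudorandom generators exist, then DNF is not PAExact-learnable with membership queries under a fixed and known product distribution. The distribution can be taken to be uniform if the alphabet is large.

3. **The uniform distribution on $\{0,1\}^n$ (Theorem 3).** A positive solution to the problem of [B] would give a circuit of size $2^{O(k)}$ with the following ability. From random examples of any $k$-junta, and with no queries, it finds a point far from all the examples and predicts the value there. The only method we know for this task is to learn the junta, which takes time $k^{\Omega(k)}$ with current algorithms.

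Some assumption is needed for the lower bounds, because DNF is exactly learnable if $\mathrm P=\mathrm{NP}$ [BC+96]. The assumption in the second result is standard. The hardness assumption needed for the third is introduced here, and we have not derived it from the usual junta assumption. We do derive it for predictors that choose their test point without looking at the labels (Theorem 4).

Section 2 fixes the models and the assumptions. Section 3 compares the results with earlier work and credits the ideas that we use. The learning algorithm is in Section 4, the lower bounds are in Section 5, and Section 6 lists open problems.

## 2 Learning Models and Definitions

The domain is $\Sigma^n$ for a finite alphabet $\Sigma$. A *term* is the indicator function of a set $A_1\times\dots\times A_n$ with $A_i\subseteq\Sigma$. In particular, the constant $1$ is a term. An *$s$-term DNF* is an OR of at most $s$ terms. For $\Sigma=\{0,1\}$ these are the usual notions. A *product distribution* has the form $D=D_1\times\dots\times D_n$. The distribution on $\{0,1\}^n$ of *bias* $p$ sets each bit to $1$ independently with probability $p$.

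The learner knows $n$, $s$ and $\Sigma$, and "polynomial" refers to $I=n+s+|\Sigma|$. In all our lower bounds $s,|\Sigma|\le n$. A hypothesis is an arbitrary deterministic circuit $h$, and its *error* is $\Pr_D[h\ne f]$, where $f$ is the target. There are three kinds of query.

**Example query.** The answer is $(x,f(x))$ with $x\sim D$.

**Membership query** [A88]. The learner chooses $x$ and receives $f(x)$. When $D$ is a known product distribution, these queries can simulate example queries.

**Equivalence query under $D$.** The learner chooses $h$ and receives $(x,f(x))$, where $x$ is drawn from $D$ conditioned on $h(x)\ne f(x)$. If $h$ has error zero, the learner is told so.

Both of the following models include membership queries.

**PAC** [V84]. The learner uses example and membership queries and runs in time $\mathrm{poly}(I,1/\varepsilon)$. With probability at least $2/3$ its output has error at most $\varepsilon$. The confidence can be raised to $1-\delta$ by $O(\log(1/\delta))$ repetitions and a test.

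**PAExact** [BJT02]. The learner uses all three queries and runs in time $\mathrm{poly}(I)$. With probability at least $2/3$ its output has error $I^{-\omega(1)}$.

Our first assumption is the existence of a generator of polynomial stretch in $\mathrm{NC}^0$. Goldreich's function [G00] is the usual candidate, and the assumption is one of those used in [JLS21]. Any stretch $\lambda^{1+\Omega(1)}$ can be raised to $\lambda^2$ by composition.

**Assumption 1 (local generators).** There are a constant $d$ and functions $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ such that each output bit depends on at most $d$ input bits, and circuits of polynomial size distinguish $G(z)$, for uniform $z$, from a uniform string with only negligible advantage.

A *$k$-junta* is a Boolean function that depends on at most $k$ variables. Put

$$N=k\lfloor k^{1/4}\rfloor,\qquad \Delta=\lfloor\sqrt k\rfloor .$$

An *extrapolator* is a randomized circuit that receives independent uniform examples $(x_1,g(x_1)),\dots,(x_m,g(x_m))$ and outputs a pair $(x^*,b)$. For every $k$-junta $g$ on $\{0,1\}^N$, the following must both hold with probability at least $0.99$:

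- $x^*$ has Hamming distance at least $\Delta$ from every $x_i$;
- $b=g(x^*)$.

**Assumption 2 (junta extrapolation).** Extrapolators have size $k^{\Omega(k)}$.

## 3 Previous and New Results

### 3.1 PAC and PAExact

When the learner must handle all distributions, the two models coincide [BG02], and error $\eta$ costs a number of counterexamples polynomial in $\log(1/\eta)$ [B, B04, GU21]. We show that for DNF under a fixed distribution this exponential saving is not available. Under Assumption 2, the polynomial dependence of the Harmonic Sieve on $1/\eta$ is necessary even with random counterexamples, all the way down to $\eta=n^{-\Theta(\log\log n)}$.

### 3.2 DNF under product distributions

Jackson [J97] extended the Harmonic Sieve to constant alphabets and to product distributions whose biases are bounded away from $0$ and $1$ by a constant. Feldman [F12] gave another algorithm for such distributions. In both, the exponent of the running time depends on the constant. For arbitrary product distributions, the regression method of Blais, O'Donnell and Wimmer [BOW10] takes quasipolynomial time at constant error. Over large ordered alphabets, Atıcı and Servedio [AS08] learn unions of rectangles that each restrict few coordinates. To our knowledge, Theorem 1 is the first polynomial bound for all product distributions.

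We keep Jackson's plan of boosting a weak learner, with the weights of Impagliazzo [I95]. Our weak learner uses the two-point estimator of Kushilevitz and Mansour [KM93], but it does not use the Fourier basis. It builds its own basis by successive spectral truncations. Such truncations underlie the tensor-train decomposition [O11] and the tomography of matrix product states [CP+10]. The closest use that we know is the improper agnostic learner for such states in [BB+25].

### 3.3 Hardness of learning DNF

Angluin and Kharitonov [AK95] made membership queries useless by letting the DNF check a computation that is written in its input. Their distribution is concentrated on signed messages. Daniely and Vardi [DV21] used local generators to prove hardness under a biased product distribution, from random examples only. See also [AR16].

Neither argument handles equivalence queries under a product distribution. Simulating such a query by sampling takes time about $1/\eta$ when the current error is $\eta$. So the hard part of the target must have probability much larger than the inverse of its security. In Theorem 2 we achieve this by combining the checking idea of [AK95] and the encoding of [DV21] with a tree generator [GGM86] of constant depth.

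Theorem 2 shows that no *short* accurate hypothesis can be found. This statement is false for the uniform distribution on $\{0,1\}^n$, where the Harmonic Sieve outputs hypotheses of size $\mathrm{poly}(n,s,\log(1/\varepsilon))$. Theorem 3 therefore needs a different argument, which shows that a learner must forge a new zero of the target. Unforgeability was used for related problems in [DDS15], and encoding the inputs of a weak pseudorandom function appears in [BI+18]. Our passage from a forger to a predictor follows the direct product argument of [CHS05] and the minimax argument in [I95].

### 3.4 Juntas

Juntas were proposed as a source of hardness in [BFKL93]. The known learning algorithms [MOS04, V15] improve on exhaustive search by at most a constant factor in the exponent. The problem is usually stated for $k=O(\log N)$. We use $k\approx N^{4/5}$, where exhaustive search takes time $k^{(1/4+o(1))k}$.

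A learner gives an extrapolator, by predicting at a random point. Assumption 2 says that the freedom to choose the point does not make the task much easier. The distance requirement rules out copying a label: for a randomly placed junta, changing $\Delta$ coordinates of an example changes about $k^{1/4}$ relevant variables.

## 4 The New Sieve

Subsection 4.1 finds a weak hypothesis, and Subsection 4.2 boosts it. Throughout, $q=|\Sigma|$.

### 4.1 Finding a Weak Hypothesis

Here $D$ is a known product distribution, and we can query a function $g:\Sigma^n\to[-1,1]$. Write $D_{\le i}$ and $D_{>i}$ for the distributions of the first $i$ coordinates and of the remaining ones. Inner products and norms are those of $L^2$ of the relevant distribution. For a suffix $z\in\Sigma^{n-i}$, let $g_z$ be the function $x\mapsto g(x,z)$ on $\Sigma^i$.

The idea is as follows. At each position $i$, a term is a function of the prefix times a function of the suffix. View $g$ as a matrix indexed by prefixes and suffixes. Deleting its small singular values hardly changes its correlation with any such product. Only a few singular values are large, since $\|g\|\le1$. We make this deletion at $i=1,\dots,n$, each time working inside the space that survived the previous step. The nesting gives the surviving functions short descriptions.

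> **Sieve**$(g,\gamma,\delta)$, for $\gamma,\delta\in(0,1)$
>
> 1. Set $\theta=\gamma^2/(12n^2)$ and $m=\lceil4nq^2/(\delta\theta^4)\rceil$. Let $V_0$ be the space of constants, with basis $\{1\}$.
> 2. For $i=1,\dots,n$ do steps 3–5.
> 3. Let $W_i\subseteq L^2(D_{\le i})$ be the space with orthonormal basis
> $$\phi(x_1,\dots,x_{i-1})\cdot[x_i=\sigma]\big/\sqrt{D_i(\sigma)},$$
> where $\phi$ ranges over the basis of $V_{i-1}$ and $\sigma$ over the support of $D_i$.
> 4. Draw $m$ independent triples $(x,x',z)\sim D_{\le i}\times D_{\le i}\times D_{>i}$. For each pair $\psi,\psi'$ of basis functions of $W_i$, average $\psi(x)\psi'(x')g(x,z)g(x',z)$. Let $\widehat M_i$ be the symmetric part of the resulting matrix.
> 5. Let $V_i\subseteq W_i$ be spanned by orthonormal eigenvectors of $\widehat M_i$ with eigenvalues above $2\theta$, and take them as its basis. Abort if $\dim V_i>1/\theta$.
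> 6. Return the basis of $V_n$.

The values of the basis of $V_i$ at a point are obtained from those of $V_{i-1}$ by applying a stored matrix selected by $x_i$. Hence the returned functions can be evaluated in polynomial time without queries.

Define a symmetric matrix $M_i$ by

$$M_i(\psi,\psi')=\mathbb E_z\big[\langle g_z,\psi\rangle\langle g_z,\psi'\rangle\big].$$

As a quadratic form on $W_i$ it maps $u$ to $\mathbb E_z\langle g_z,u\rangle^2$. So it is positive semidefinite, and by Bessel's inequality its trace is at most $\mathbb E_z\|g_z\|^2\le1$. Let $P_i$ be the orthogonal projection of $L^2(D)$ onto $V_i\otimes L^2(D_{>i})$.

**Claim 4.1** *With probability at least $1-\delta$, every matrix computed in step 4 satisfies $\|\widehat M_i-M_i\|\le\theta/2$ in operator norm.*

The next two claims assume only that these norms are at most $\theta$.

**Claim 4.2** *The procedure does not abort. Every $u\in W_i$ orthogonal to $V_i$ satisfies $\mathbb E_z\langle g_z,u\rangle^2\le3\theta\|u\|^2$.*

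**Claim 4.3** *Every term $T$ satisfies $|\langle g,T\rangle-\langle P_ng,T\rangle|\le\gamma/2$.*

**Proof of Claim 4.1.** Condition on the earlier rounds. The quantity averaged in step 4 has mean $M_i(\psi,\psi')$. Since $|g|\le1$ and $x,x'$ are independent, its second moment is at most $\|\psi\|^2\|\psi'\|^2=1$. This holds however small the probabilities $D_i(\sigma)$ are.

As $\dim W_i\le q/\theta$, the squared Frobenius norm of $\widehat M_i-M_i$ has expectation at most
$$\frac{q^2}{\theta^2m}\le\frac{\delta\theta^2}{4n}.$$
Apply Markov's inequality and sum over $i$. $\square$

**Proof of Claim 4.2.** On unit vectors of $V_i$, the form $\widehat M_i$ exceeds $2\theta$, so $M_i$ exceeds $\theta$. The trace bound gives $\dim V_i\le1/\theta$. On unit vectors of $W_i$ orthogonal to $V_i$, the form $\widehat M_i$ is at most $2\theta$, so $M_i$ is at most $3\theta$. $\square$

**Proof of Claim 4.3.** We have $V_{i-1}\otimes L^2(D_{>i-1})=W_i\otimes L^2(D_{>i})$. Write $T(x,z)=u(x)v(z)$ with $x\in\Sigma^i$ and $\|u\|,\|v\|\le1$. Then
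$$(P_{i-1}-P_i)T=u'\otimes v,$$
where $u'$ is the projection of $u$ onto the orthogonal complement of $V_i$ in $W_i$. By Cauchy–Schwarz and Claim 4.2,

$$|\langle g,(P_{i-1}-P_i)T\rangle|=\big|\mathbb E_z[v(z)\langle g_z,u'\rangle]\big|\le\sqrt{3\theta}=\frac{\gamma}{2n}.$$

Sum over $i$, using that $P_0$ is the identity and $P_n$ is self-adjoint. $\square$

**Lemma 1** *Suppose that $|\langle g,T\rangle|\ge\gamma$ for some term $T$. In time $\mathrm{poly}(n,q,1/\gamma,1/\delta)$, with probability at least $1-2\delta$, we can find a function $h:\Sigma^n\to[-1,1]$, computable in the same time without queries, such that*

$$\langle g,h\rangle\ge\kappa:=\frac{\gamma^4}{384n^2}.$$

**Proof.** Run **Sieve**. By Claim 4.3, $\|P_ng\|\ge\gamma/2$. Since $\dim V_n\le1/\theta$, some returned function $\phi$ has $|\langle g,\phi\rangle|\ge\beta$, where $\beta=\gamma\sqrt\theta/2$.

Let $h_\phi$ be $\beta\phi/2$ clipped to $[-1,1]$. Clipping changes a number $a$ by at most $a^2/4$, so
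$$|\langle g,h_\phi\rangle|\ge\beta^2/2-\beta^2/16\ge\beta^2/4.$$
Estimate the correlations of $g$ with all the functions $\pm h_\phi$ to within $\beta^2/16$, with total failure probability $\delta$. The function with the largest estimate has correlation at least $\beta^2/8=\kappa$. $\square$

### 4.2 The Learner and its Analysis

Let $F=2f-1$ and $\omega(a)=\min(1,\max(0,1-a))$.

> **Product-Learn**$(\varepsilon)$
>
> 1. Estimate the marginals of $D$ from examples. Let $\widehat D$ be the product of the empirical marginals. All later steps use $\widehat D$.
> 2. Set $\gamma=\varepsilon/(8s+4)$, $\kappa$ as in Lemma 1, $\delta=\kappa^2/100$, and $H=0$.
> 3. Repeat steps 4–5 at most $1/\kappa^2+1$ times.
> 4. Let $w=\omega(FH)$. Estimate $\mathbb E[w]$ to within $\varepsilon/8$, with failure probability $\delta$. If the estimate is at most $3\varepsilon/8$, output $[H>0]$.
> 5. Apply Lemma 1 to $g=wF$, and replace $H$ by $H+\kappa h$.

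**Theorem 1** *Under every product distribution on $\Sigma^n$, known or unknown, $s$-term DNF is PAC-learnable with membership queries in time $\mathrm{poly}(n,s,|\Sigma|,1/\varepsilon)$.*

**Proof.** With $\mathrm{poly}(n,q,1/\varepsilon)$ examples, with probability at least $0.9$, every marginal is estimated to within $\varepsilon/(2n)$ in total variation. Then $\widehat D$ is within $\varepsilon/2$ of $D$. A value of $g$ costs one membership query. The later steps fail with total probability at most $3\delta(1/\kappa^2+1)\le0.06$. Assume that nothing fails.

A misclassified point has $w=1$. So if the algorithm stops in step 4, its error is at most $\varepsilon/2$ under $\widehat D$, and at most $\varepsilon$ under $D$.

If it does not stop, then $\mathbb E[w]\ge\varepsilon/4$. Let $T_1,\dots,T_s$ be the terms of $f$. Each $T_j$ implies $f$, and $\sum_jT_j\ge f$. Therefore

$$2\sum_j\langle g,T_j\rangle-\langle g,1\rangle\ \ge\ 2\,\mathbb E[wf]-\mathbb E[w(2f-1)]=\mathbb E[w].$$

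Hence one of $T_1,\dots,T_s,1$ has correlation at least $\gamma$ with $g$ in absolute value, and Lemma 1 applies.

Let $\Phi(a)=\int_a^\infty\omega$. Since $\omega$ is $1$-Lipschitz, $\Phi(a+b)\le\Phi(a)-b\,\omega(a)+b^2/2$. So step 5 lowers $\mathbb E[\Phi(FH)]$ by at least
$$\kappa\langle g,h\rangle-\kappa^2/2\ge\kappa^2/2.$$
This expectation starts at $1/2$ and is never negative. Step 5 is thus executed at most $1/\kappa^2$ times, and the algorithm stops.

Polynomially many bits of precision suffice. The nonzero empirical probabilities are inverse polynomial, so all intermediate values are at most $2^{\mathrm{poly}}$. In polynomial time one can compute, to within $2^{-\mathrm{poly}}$, an exact eigendecomposition of some symmetric matrix within $2^{-\mathrm{poly}}$ of a given one. We apply the analysis to the exactly orthonormal bases so defined. The gap between $\theta/2$ in Claim 4.1 and $\theta$ in Claims 4.2 and 4.3, and the slack in Lemma 1, absorb the rounding errors. $\square$

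**Corollary 1** *Unions of $s$ axis-parallel boxes in $[0,1]^n$ are PAC-learnable with membership queries under the uniform distribution in time $\mathrm{poly}(n,s,1/\varepsilon)$.*

**Proof.** Cut $[0,1]$ into $q=\lceil4ns/\varepsilon\rceil$ equal intervals, and round each coordinate to the center of its interval. This changes the value of the target with probability at most $2ns/q\le\varepsilon/2$. The rounded target is an $s$-term DNF over $q$ letters. Learn it with error $\varepsilon/2$. $\square$

## 5 Lower Bounds

### 5.1 Product Distributions

Fix an integer $e\ge3$. Let $\lambda$ range over the powers of two, and let $n=\lambda^e$. We consider two settings:

- the uniform distribution on $[\lambda]^n$;
- the distribution on $\{0,1\}^n$ of bias $1/\lambda=n^{-1/e}$.

**Theorem 2** *Under Assumption 1, in either setting, for every integer $b\ge1$ there is an integer $a$ with the following property. No polynomial time learner whose hypotheses have at most $n^b$ bits learns $n$-term DNF with error $n^{-a}$ and probability $2/3$, even with all three kinds of query.*

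**Proof.** We build a small DNF that encodes a pseudorandom table of $\lambda n^b$ bits. Each bit of the table will occupy an inverse polynomial share of the distribution.

*The table.* Split $G(z)$ into $\lambda$ blocks $G_1(z),\dots,G_\lambda(z)$ of length $\lambda$. Bit $j$ of $G_r(z)$ has the form

$$Q_{r,j}\big(z_{\Gamma(r,j,1)},\dots,z_{\Gamma(r,j,d)}\big)$$

for a $d$-ary predicate $Q_{r,j}$. For large $\lambda$ we can name these predicates by elements of $[2^{2^d}]\subseteq[\lambda]$.

Let $c=eb$. For $r_1,\dots,r_c,j\in[\lambda]$, let $W_z(r_1,\dots,r_c,j)$ be bit $j$ of

$$G_{r_1}(G_{r_2}(\cdots G_{r_c}(z)\cdots)).$$

The table $W_z$ has $\lambda^{c+1}=\lambda n^b$ bits. It arises from $z$ by $c$ rounds of applying $G$ to every block. There are polynomially many applications, so $W_z$ is pseudorandom by the hybrid argument.

*The target over $[\lambda]$.* Take the complete $d$-ary tree of depth $c$. We use the variables $r_1,\dots,r_c$, a variable $j_v$ for every node $v$, and a variable $\pi_v$ for every internal node $v$. Their number $K$ is a constant. The other variables are irrelevant.

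An assignment to these $K$ variables is *valid* if every internal node $v$, of depth $\ell$ and with children $v1,\dots,vd$, satisfies

$$\pi_v=Q_{r_{\ell+1},\,j_v}\qquad\text{and}\qquad j_{vi}=\Gamma(r_{\ell+1},j_v,i)\quad(1\le i\le d).\tag{1}$$

There is exactly one valid assignment for each value of $(r_1,\dots,r_c,j_{\rm root})$. For any table $W$, let $f_W$ equal $W(r_1,\dots,r_c,j_{\rm root})$ on valid assignments and $1$ elsewhere.

We claim that $f_{W_z}$ is a small DNF. There are at most $K$ equations in (1). The failure of one is an OR of $\lambda^2$ terms, one for each value of $(r_{\ell+1},j_v)$.

On a valid assignment, the table entry is found by placing $z_{j_v}$ at each leaf $v$ and applying $\pi_v$ at each internal node. Fixing all the predicates and all the leaf bits defines a term, because "$z_{j_v}=0$" and "$z_{j_v}=1$" are conditions on the single variable $j_v$. We include those fixings that evaluate to $1$, and there are constantly many. In total $f_{W_z}$ has at most $K\lambda^2+O(1)\le n$ terms.

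*The Boolean target.* Represent each of the $K$ variables by a block of $\lambda$ bits, with value $i$ encoded as the $i$-th unit vector. The condition that the value lies in $A$ becomes the conjunction $\bigwedge_{i\notin A}\bar x_i$, so terms remain terms. Set the target to $1$ if some block is not a unit vector. This takes $1+\binom\lambda2$ further terms per block, and the total is still at most $n$.

In both settings, each valid assignment has probability at least $(3\lambda)^{-K}$. Put
$$\eta=\tfrac12(3\lambda)^{-K},\qquad R=\lceil n/\eta\rceil,\qquad a=K+2.$$

*The distinguisher.* Suppose that a learner as in the theorem exists. Given a table $W$, run it on $f_W$, and treat its output as one more equivalence query. Reject if it exceeds its bound on time or on hypothesis length. Answer membership and example queries from $W$. For an equivalence query, draw up to $R$ points from $D$ and return the first counterexample. If none is found, accept. If the run ends without this happening, reject. This takes polynomial time.

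Let $W=W_z$. The simulation can be coupled with a true run until it accepts. A hypothesis of error at most $n^{-a}$ causes acceptance with probability at least $1-Rn^{-a}=1-o(1)$. So we accept with probability at least $2/3-o(1)$.

Now let $W$ be uniform. A hypothesis of error less than $\eta$ is correct with conditional probability above $1/2$ on each valid assignment, so it determines $W$. There are at most $2^{n^b+1}$ hypotheses and $2^{\lambda n^b}$ tables. Hence, with probability $1-o(1)$, every hypothesis has error at least $\eta$. In that case each query causes acceptance with probability at most $\exp(-n)$. So we accept with probability $o(1)$, which contradicts the pseudorandomness of $W_z$. $\square$

**Corollary 2** *Under Assumption 1, in both settings, DNF is PAC-learnable and is not PAExact-learnable. Moreover, no PAC learner in these settings has hypotheses of size $\mathrm{poly}(I,\log(1/\varepsilon))$.*

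**Proof.** Theorem 1 gives the PAC learner. A PAExact learner runs in some time $n^b$ and has error below $n^{-a}$ for every $a$ and all large $n$, contradicting Theorem 2. A PAC learner with hypotheses of the stated size, run with $\varepsilon=n^{-a}$, has hypotheses of at most $n^b$ bits for large $n$, with $b$ independent of $a$. This also contradicts Theorem 2. $\square$

### 5.2 The Uniform Distribution

We now turn to the problem as posed in [B].

**Theorem 3** *Let $k$ be sufficiently large, let $n=4^k$, and let $n\le t\le k^k$. Suppose that an algorithm learns $n$-term DNF under the uniform distribution on $\{0,1\}^n$ from membership and equivalence queries, in time $t$, with error $t^{-300}$ and probability $2/3$. Then there is an extrapolator for $k$-juntas of size $t^{O(1)}$.*

The zeros of our target will be codewords followed by the values of many juntas. They are dense enough that equivalence queries can be simulated in time $t^{O(1)}$. They are sparse enough that the learner cannot find a new one by guessing. The code prevents it from reaching a new one by a small change to an old one. Yet a successful learner must lead us to a new zero, and that zero carries predictions for the juntas.

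**The target.** Let $B=\lfloor k^{1/4}\rfloor$, so that $N=Bk$. Greedy selection gives a code $C_0\subseteq\{0,1\}^k$ of minimum distance at least $\Delta$ and size at least $2^k/k^\Delta$. Let $C=C_0^B\subseteq\{0,1\}^N$. It has minimum distance at least $\Delta$, and its density $\rho$ satisfies

$$2^{-k}\le k^{-\Delta B}\le\rho\le1/2.$$

Set $p=1/(10t)$ and $L=\lceil401\ln(1/p)\rceil$. For $k$-juntas $g_1,\dots,g_L$ on $\{0,1\}^N$, define

$$E=\{(x,y)\in\{0,1\}^{N+L}:\ x\in C,\ y_j=g_j(x)\text{ for all }j\}.$$

For $u\in\{0,1\}^n$, let $\bar u$ denote its first $N+L$ bits. The target is $f(u)=[\bar u\notin E]$.

The event that one block of $x$ lies outside $C_0$ needs at most $2^k$ terms, and so does the event $y_j\ne g_j(x)$. Thus $f$ has at most $(B+L)2^k\le n$ terms. The density of $E$ is $\eta=\rho2^{-L}$, whatever the juntas are. Since $401\ln2<278$, we have $\eta/2\ge t^{-300}$ for large $k$.

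**Lemma 2** *There is a randomized algorithm, the forger, that runs in time $t^{O(1)}$ and has the following property for all $g_1,\dots,g_L$. Given only independent uniform draws from $E$, it outputs with probability at least $p$ an element of $E$ that it has not drawn.*

We first deduce the theorem.

**Proof of Theorem 3.** A *strategy* consists of an index $j$ and juntas $g_i$ for all $i\ne j$. Given examples of an unknown junta $g$, it sets $g_j=g$ and runs the forger. To supply a draw from $E$, it waits for an example with $x\in C$ and fills in the bits $g_i(x)$ for $i\ne j$.

Call the forger's output $(x^*,y^*)$ *fresh* if $x^*\in C$ and $x^*$ differs from the $x$-part of every draw. The strategy predicts $(x^*,y_j^*)$ if the output is fresh and $y^*_i=g_i(x^*)$ for all $i<j$. Otherwise it abstains. Its *payoff* against $g$ is

$$\Pr[\text{correct prediction}]-200\,\Pr[\text{wrong prediction}].$$

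Let $\mathcal G$ be any distribution on $k$-juntas. Draw $g_1,\dots,g_L$ independently from $\mathcal G$ and run the forger. Let $p_j$ be the probability that its output is fresh and satisfies $y_i^*=g_i(x^*)$ for all $i\le j$. An element of $E$ is determined by its $x$-part, so Lemma 2 gives
$$1\ge p_0\ge\dots\ge p_L\ge p.$$
Hence some $j$ satisfies

$$p_{j-1}/p_j\le p^{-1/L}\le\exp(1/401)\le1+1/400.$$

Use this $j$, and draw the other juntas from $\mathcal G$. The expected payoff against $g\sim\mathcal G$ is

$$p_j-200(p_{j-1}-p_j)\ge p_j/2\ge p/2.$$

By the minimax theorem, some distribution on strategies has payoff at least $p/2$ against every junta. There are at most $N^k2^{2^k}\le2^t$ juntas, and payoffs lie in $[-200,1]$. By Hoeffding's inequality and a union bound, some list of $O(t/p^2)$ strategies has average payoff at least $p/4$ against every junta. We build this list into the circuit.

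The extrapolator runs $40/p$ independent rounds. Each round uses new examples and a uniformly chosen strategy from the list. The output is the first prediction made.

Fix $g$. A round predicts correctly with probability at least $p/4$, and this is at least $200$ times as likely as predicting wrongly. So there is no prediction with probability at most $\exp(-10)$, and the first prediction is wrong with probability at most $1/201$.

To obtain a circuit, give each draw its own batch of $t^2$ examples, and use the first that lies in $C$. Since $\rho\ge1/t$, a batch contains none with probability at most $\exp(-t)$. Approximate all random choices by $t^{O(1)}$ fair bits. These changes affect the outcome with probability $o(1)$, and the size is $t^{O(1)}$.

It remains to check the distance. A predicted point is fresh, so it has distance at least $\Delta$ from every example handed to the forger in its round. Condition on the forger's run in one round and on the positions of the examples handed to it. Every other example is then uniform on $\{0,1\}^N$ or on the complement of $C$. It lies within distance $\Delta$ of that round's output with probability at most $2(N+1)^\Delta2^{-N}$.

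There are $t^{O(1)}=2^{O(k\log k)}$ pairs of a round and an example, while $N=\Theta(k^{5/4})$. So the distance requirement fails with probability $o(1)$. The total failure probability is at most $\exp(-10)+1/201+o(1)<0.01$. $\square$

**Proof of Lemma 2.** Treat the learner's output as a last equivalence query, so that there are at most $t+1$ queries. We simulate the learner for at most $t$ steps. Let $S\subseteq E$ be the set of elements drawn so far. Each query has at most one *candidate*.

A membership query $u$ is answered $0$ if $\bar u\in S$, and $1$ otherwise. Its candidate is $\bar u$.

For an equivalence query $h$, make up to $R=\lceil8t/\eta\rceil$ trials, and halt the simulation if none of them returns a point. A trial is as follows.

1. With probability $\eta/(1+\eta)$, draw an element of $E$ and pad it with uniform bits to a point $u$. If $h(u)=1$, return $(u,0)$.
2. Otherwise choose $u\in\{0,1\}^n$ uniformly. If $h(u)=0$ and $\bar u\notin S$, return $(u,1)$. In this case $\bar u$ is the candidate.

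A candidate that lies in $E\setminus S$ when it is produced is a *forgery*. We show that some candidate is a forgery with probability at least $1/5$.

Define the *ideal* simulation by replacing each test of membership in $S$ by a test of membership in $E$. With the same coins, the two simulations agree until the first forgery. The ideal one answers membership queries correctly. In each trial, it returns each point of $\{h\ne f\}$ with probability exactly $2^{-n}/(1+\eta)$, and it returns no other point. Apart from the limit on trials, it is therefore a true teacher.

Call $h$ *good* if its error is at most $\eta/2$. If $h$ is not good, an ideal trial returns a point with probability at least $\eta/4$, so the limit is reached with probability at most $\exp(-t)$. Since $t^{-300}\le\eta/2$, the ideal simulation reaches a good hypothesis with probability at least $2/3-o(1)$. With at least this probability, the actual simulation either produces a forgery or reaches a good hypothesis.

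Suppose that it reaches a good $h$. Then $\Pr_u[h(u)=0,\ \bar u\in E]\ge\eta/2$. At all times
$$|S|\le(t+1)R\le\rho2^N/4=|E|/4.$$
So, whatever happened earlier, a trial returns a forgery with probability at least $\eta/(4(1+\eta))$. Any other point that it returns is a true counterexample, and this has probability at most $\eta/(2(1+\eta))$. Some trial returns a point except with probability $\exp(-t)$. Hence this query yields a forgery with probability at least $1/3-o(1)$.

In all, a forgery occurs with probability at least $2/9-o(1)\ge1/5$. The forger picks one of the $t+1$ query positions uniformly, simulates up to that query, and outputs its candidate. It succeeds with probability at least $1/(5(t+1))\ge p$. $\square$

**Corollary 3** *Unless there are extrapolators of size $2^{O(k)}$, DNF is not PAExact-learnable with membership queries under the uniform distribution on $\{0,1\}^n$. Under Assumption 2, every learner for $n$-term DNF that runs in time $t\ge n$ and reaches error $t^{-300}$ has $t=n^{\Omega(\log\log n)}$ for $n=4^k$. This applies in particular to learners that reach error zero.*

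**Proof.** A PAExact learner runs in time $t=n^b=2^{O(k)}$ and has error below $t^{-300}$ for large $n$. Theorem 3 gives the first statement. For the second, either $t>k^k$, or Theorem 3 and Assumption 2 give $t^{O(1)}\ge k^{\Omega(k)}$. Finally, $k^k=n^{\Theta(\log\log n)}$. $\square$

### 5.3 Oblivious Extrapolators

Call an extrapolator *oblivious* if $x^*$ is determined by its coins and the points $x_1,\dots,x_m$. It may, for instance, perturb an example, splice examples together, or solve linear equations in them. Its prediction may use the labels in any way. For such extrapolators, Assumption 2 follows from the usual kind of junta assumption: that the labels of random examples look random to circuits of size $k^{\Omega(k)}$.

**Theorem 4** *Let $k$ be sufficiently large, and let $k'$ be the largest odd integer that is at most $k/3$. Suppose that there is an oblivious extrapolator of size $Z$. Then for every distribution $\mathcal G$ on $k'$-juntas over $\{0,1\}^N$, a circuit of size $\mathrm{poly}(Z,2^k)$ distinguishes uniform examples labeled by $g\sim\mathcal G$ from randomly labeled ones with advantage at least $1/12$.*

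**Proof.** Draw the points and the extrapolator's coins. This fixes $x^*$ and makes the prediction a function $A$ of the label vector. Let $T$ be the XOR of $k'$ independently and uniformly chosen variables. Given label vectors $y,y'$, let $y''_i=y_i$ if $T(x_i)=0$, and $y_i''=y_i'$ otherwise. Accept if all of the following hold:

- (a) $x^*$ has distance at least $\Delta$ from every $x_i$.
- (b) Complementing all the labels in $y$ changes $A$.
- (c) $A(y'')$ equals $A(y)$ if $T(x^*)=0$, and equals $A(y')$ if $T(x^*)=1$.

Suppose that $y,y'$ come from independent $g,g'\sim\mathcal G$. Then all four label vectors in the test come from $k$-juntas that are independent of the points and coins. If the extrapolator succeeds on all four, the test accepts. This has probability at least $0.96$.

Suppose instead that $y,y'$ are uniform. Fix points and coins for which (a) holds. View $A$ as $\pm1$-valued, with mean $\mu$. Condition (b) holds with probability at most $1-|\mu|$.

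The two vectors compared in (c) are equal on $J=\{i:T(x_i)=T(x^*)\}$ and independent elsewhere. So the expected product of the two values of $A$ is

$$\sum_{U\subseteq[m]}\widehat A(U)^2\,\Pr_T[U\subseteq J].$$

Since $k'$ is odd, (a) gives
$$\Pr[i\in J]\le\tfrac12+\tfrac12(1-2\Delta/N)^{k'}=\tfrac12+o(1)$$
for every $i$. The sum is thus at most $\mu^2+(1-\mu^2)/2+o(1)$, and (c) holds with probability at most $3/4+\mu^2/4+o(1)$. Use the bound for (b) when $|\mu|\ge0.23$, and the bound for (c) otherwise. In both cases the test accepts with probability at most $0.78$.

Now replace $y$, and then $y'$, by uniform labels. One of these two steps changes the acceptance probability by at least $0.09$. In that step the distinguisher supplies the other label vector itself, either from a fixed best choice of $g'$ or uniformly at random. $\square$

## 6 Open Problems

1. Derive Assumption 2 from the hardness of learning juntas. The proof of Theorem 4 reruns the extrapolator on several label vectors, and it breaks down when the test point changes between runs.

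2. Prove Theorem 2 from a standard assumption for alphabets of slowly growing size, or for biases that tend to zero slowly.

3. In Theorem 2, the exponent $a$ is exponential in $b$. Does Assumption 1 give $a=O(b)$, and hence a running time of $(1/\eta)^{\Omega(1)}$ for error $\eta$?
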